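\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\noindent{\it Proof:}}{ $\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{The Price of a Single Type on the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what is lost on the power-constrained AWGN channel when all the codewords of length $n$ must have the same type after uniform quantization with step $n^{-\alpha}$. The rate $R$ is fixed, above the critical rate and different from the capacity. The benchmark is the average performance of Shannon's random spherical codes. For $\alpha>1/2$, and also without quantization, we find the best error probability (below capacity) and the best correct-decoding probability (above capacity), over all types and all such codes, up to a factor $1+o(1)$. They are strictly worse than the benchmark, by an explicit infinite product which contains Euler's generating function of integer partitions at the point $1-e^{-2R}$. For $\alpha<1/2$ we show that a single type suffices to attain the benchmark asymptotically.
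\end{abstract}

\section{Introduction}

We consider block codes for the discrete-time additive white Gaussian noise (AWGN) channel, and ask how much is lost if all the codewords are required to have one type. The question comes from the method of types developed for this channel by Tridenski and Somekh-Baruch \cite{TS}. They quantize the codewords uniformly with step $n^{-\alpha}$, where $n$ is the block length, and call a codebook \emph{mono-composition} if the quantized codewords share a type. Their converse bounds are proved for such codebooks \cite[Lemmas~11,~16]{TS} and are carried over to all codebooks by counting. For $0<\alpha<1$, under the power constraint, \cite[Lemma~7]{TS} gives
\begin{equation}\label{count}
\ln(\text{number of types})\;=\;O\big(n^{(1+2\alpha)/3}\ln n\big),
\end{equation}
so every codebook has a mono-composition part whose log-size is smaller by at most (\ref{count}). This suffices for exponents. It leaves open whether a single type is a real handicap, and if so, how large.

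We measure the loss against Shannon's ensemble of codewords drawn uniformly from the power sphere \cite{Shannon}. Fix a rate $R$, in nats, above the critical rate and different from the capacity. Put $q=1-e^{-2R}$, and let $-\rho$ be the slope at $R$ of the error exponent or of the correct-decoding exponent. We prove that for $\alpha>1/2$ the best mono-composition code performs asymptotically like the spherical ensemble with $e^{L}$ times as many codewords, where
\begin{equation}\label{L}
L\;=\;\frac12\sum_{k\geq1,\;k\neq2}\Big[\ln\frac{1}{1-q^{k}}-\frac1\rho\ln(1+\rho q^{k})\Big]\;>\;0 .
\end{equation}
Thus the loss is bounded in $n$, but it never vanishes, and for fixed $\rho$ it grows linearly with the signal-to-noise ratio. For $\alpha<1/2$ we construct mono-composition codes with no asymptotic loss against that ensemble. Apart from the factor $k=2$, the first terms in (\ref{L}) give the logarithm of Euler's function $\prod_k(1-q^k)^{-1}=\sum_N p(N)q^N$, where $p(N)$ counts the partitions of $N$. Partitions are named in \cite{TS} as the inspiration for the count (\ref{count}). Here they enter the error probability itself.

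The following informal picture explains (\ref{L}). Describe the fluctuations of a type by the normalized sums $S_1,S_2,\dots$ of Hermite polynomials over the letters of a word. For a random spherical codeword these are nearly independent standard Gaussians, except for $S_2$, which is fixed by the power. A finely quantized type fixes all of them. A Gaussian test channel with correlation $\sqrt q$ passes $S_k$ with gain $q^{k/2}$, so at its output $S_k$ has variance $1-q^k$ instead of $1$. The $k$-th term of (\ref{L}) is the R\'enyi divergence of order $1+\rho$ between $\N(0,1-q^k)$ and $\N(0,1)$. When the quantizer is coarse, moving the letters by about $n^{-1/2}$ inside their cells restores the fluctuations without changing the type.

The closest coding results known to us concern a fixed alphabet or a fixed composition. For discrete channels at a fixed error probability, the log-size of constant-composition codes is studied up to $O(1)$ by Moulin \cite{Moulin}, and its third-order term in \cite{Scarlett}. Font-Segura, Martinez and Guill\'en i F\`abregas \cite{Font} compute the loss in the prefactor of a constant-composition random ensemble on the binary symmetric channel. Cheng and Nakibo\u{g}lu \cite{CN} give a polynomial prefactor in the strong converse for a given composition. For unrestricted AWGN codes at a fixed error probability, Taricco \cite{Taricco} brackets the log-size within Euler's constant. In our problem the alphabet must grow with $n$, the type is optimized, and the bounds match including the constant. Without quantization our codebooks are subsets of Slepian's permutation codes \cite{Slepian}.

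Several of our tools come from elsewhere. An average over a type class is a permanent. Determinantal limits of permanents appear in \cite{McCullagh,HLP,LiangHan}, and we bound ours by the argument of Han and Niles-Weed \cite{HNW}. The Hermite limits of symmetric statistics are classical \cite{DM}, and our use of the second moment follows small subgraph conditioning \cite{Janson}. In the converse we perturb the output slightly to compare a code with a Poisson process, an idea from competing particle systems \cite{RA}. The Gaussian inequality needed there is obtained by tilting and centering, as in Mulgund \cite{Mulgund}, which builds on \cite{NT}; see also \cite{SW}.

Sections~\ref{sys} and~\ref{defs} set up the problem. Section~\ref{main} states the results and derives them from the lemmas. Section~\ref{mot} refines the method of types to the accuracy $1+o(1)$. Sections~\ref{convlem} and~\ref{fine} contain the converse, and Section~\ref{rc} the random-coding analysis.

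\section*{Notation}

Logarithms are natural. Bold $\x,\ba$ are vectors in $\R^n$, and the type of a vector is the empirical distribution of its coordinates. The standard Gaussian law, density and distribution function are $\gamma$, $\phi$, $\Phi$. The vectors $\Y$ and $\Z$ are independent and $\N(0,I_n)$, unless the expectation carries a subscript. We write $\Pi$ for a permutation of coordinates, and $c,c'$ for positive constants that do not depend on $n$ and may change from line to line. The Hermite polynomials $h_k$ are orthonormal under $\gamma$, so that $h_k'=\sqrt k\,h_{k-1}$. For $|z|<1$, Mehler's kernel is
\[
K_z(x,x')=\sum_{k\geq0}z^kh_k(x)h_k(x')=\frac{1}{\sqrt{1-z^2}}\exp\frac{2zxx'-z^2(x^2+x'^2)}{2(1-z^2)} .
\]
As a function of $x'$ it is the density of $\N(zx,1-z^2)$ with respect to $\gamma$. For vectors we put $K_z(\x,\x')=\prod_iK_z(x_i,x_i')$ and $S_k(\x)=n^{-1/2}\sum_ih_k(x_i)$.

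\section{Communication system}\label{sys}

The channel adds independent $\N(0,\sigma^2)$ noise to each input. A codebook $\cC$ is a list of $M=\lfloor e^{nR}\rfloor$ words $\x(m)\in\R^n$ with $\|\x(m)\|^2\leq ns^2$. Messages are equiprobable and decoding is by maximum likelihood. With $\SNR=s^2/\sigma^2$, the capacity and the critical rate are
\[
C=\tfrac12\ln(1+\SNR),\qquad R_{\rm cr}=\tfrac12\ln\Big(\tfrac12+\tfrac14\SNR+\tfrac12\sqrt{1+\SNR^2/4}\Big).
\]
\emph{Throughout the paper, $\SNR$ and $R$ are fixed, $R>R_{\rm cr}$ and $R\neq C$.} We write $P(\cC)$ for the error probability if $R<C$, and for the correct-decoding probability if $R>C$. Its average over independent codewords, uniform on the sphere $\|\x\|^2=ns^2$, is denoted by $\bar P_n$.

Let $Q_\alpha(x)=n^{-\alpha}\lfloor n^\alpha x+1/2\rfloor$ for $\alpha>0$, and let $Q_\infty(x)=x$. A codebook is \emph{$\alpha$-mono-composition} if the vectors $Q_\alpha(\x(m))$ all have the same type. As in \cite{TS}, the quantizer only classifies the codewords, and it is $\x(m)$ that is sent. From now on we measure inputs in units of $s$. The constraint becomes $\|\x(m)\|^2\leq n$, and the quantization cells have length $n^{-\alpha}/s$.

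\section{Definitions}\label{defs}

Put $q=1-e^{-2R}$, $r=\sqrt q$ and $V=q(1-q/2)$. Let $\rho>-1$ be the unique solution of
\begin{equation}\label{rho}
\SNR=\frac{(1+\rho)^2q}{(1-q)(1+\rho q)} .
\end{equation}
The right side increases in both $\rho$ and $q$. The values $\rho=1$ and $\rho=0$ correspond to $R_{\rm cr}$ and $C$. Hence $0<\rho<1$ below capacity, and $-1<\rho<0$ above it. In both cases a good code has a small $\frac1\rho\ln P(\cC)$, and we define the loss
\[
L_n(\alpha)\;\triangleq\;\inf_{\cC\ \text{$\alpha$-mono-composition}}\;\frac1\rho\ln\frac{P(\cC)}{\bar P_n}.
\]
We also define
\begin{gather*}
c_1=\frac{\rho(1+\rho)q}{2(1+\rho q)},\qquad E(R)=c_1-\tfrac12\ln(1+\rho q),\qquad
A_n=\frac{(Me^{-nR})^{\rho}\,e^{-nE(R)}}{(2\pi nV)^{(1+\rho)/2}},\\
\theta_2=\frac{q}{2-q},\qquad \theta_k=q^k\quad(k\neq2),\qquad
\Lambda(\theta)=\int K_{\sqrt\theta}(0,y)^{1+\rho}d\gamma(y)=\frac{1}{(1-\theta)^{\rho/2}\sqrt{1+\rho\theta}} .
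\end{gather*}
Here $E(R)$ is the error exponent or the correct-decoding exponent of \cite[Prop.~1]{TS}, and (\ref{L}) reads $L=\frac1\rho\sum_{k\neq2}\ln\Lambda(\theta_k)$.

The test channel is $Y=rx+\sqrt{1-q}\,Z$. We write $\E_\x$ and $\Cov_\x$ when $\Y$ is its output for the input $\x$. Its log-likelihood ratio against $\N(0,I_n)$ is
\begin{equation}\label{iota}
\iota(\x,\mathbf y)=\ln K_r(\x,\mathbf y)=nR+\frac{\|\x\|^2}{2}-\frac{\|\x-r\mathbf y\|^2}{2(1-q)} .
\end{equation}
Define the scores and the number of scores above a level $u$:
\[
U(\x)=\iota(\x,\Y)-\ln M+\tfrac12\ln(2\pi nV),\qquad U_m=U(\x(m)),\qquad N_u=|\{m:U_m>u\}| .
\]
Finally, let
\[
G(\cC)=(1+\rho)\int_\R e^{(1+\rho)u}g_u\,du,\qquad
g_u=\begin{cases}\E N_u-1+\Pr\{N_u=0\},&\rho>0,\\ 1-\Pr\{N_u=0\},&\rho<0.\end{cases}
\]
If $N_u$ is Poisson with mean $\mu$, then $g_u=g(\mu)$, where $g(\mu)=\mu-1+e^{-\mu}$ for $\rho>0$ and $g(\mu)=1-e^{-\mu}$ for $\rho<0$. Substituting $\mu=We^{-u}$ and integrating by parts gives, for $W\geq0$,
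\begin{equation}\label{poisson}
(1+\rho)\int_\R e^{(1+\rho)u}g(We^{-u})\,du=|\Gamma(-\rho)|\,W^{1+\rho}.
\end{equation}

\begin{lemma}[Integral representation]\label{repr}
{\em Every codebook satisfies $\frac1\rho\ln P(\cC)\geq\frac1\rho\ln\big(A_nG(\cC)\big)$, with equality if $\|\x(m)\|^2=n$ for all $m$.}
\end{lemma}

\begin{pf}
Rescale the output so that the channel density $w(\cdot|x)$ is that of $\N(\sigma_0\sqrt{\SNR}\,x,\sigma_0^2)$, with $\sigma_0^2=(1-q)/(1+\rho q)$. Comparing the coefficients of two quadratic polynomials, with the help of (\ref{rho}), we get
\[
\ln w(y|x)=\ln\phi(y)+(1+\rho)\iota(x,y)-\rho R-E(R)+c_1(1-x^2).
\]
This is a form of the Gaussian identity behind \cite[Eq.~29]{TS}. Put $t_m=e^{(1+\rho)U_m}e^{c_1(n-\|\x(m)\|^2)}$. Then the correct-decoding probability is $A_n\E\max_mt_m$, and the error probability is $A_n\E[\sum_mt_m-\max_mt_m]$. Both are nondecreasing in each $t_m$, and $c_1$ has the sign of $\rho$. So dropping the second factor of $t_m$ gives the inequality in the stated direction. It remains to note that, with $n(t)=|\{m:t_m>t\}|$, the two brackets equal $\int_0^\infty 1\{n(t)\geq1\}dt$ and $\int_0^\infty(n(t)-1)^+dt$.
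\end{pf}

\section{Main results}\label{main}

The first theorem rests on Lemmas~\ref{regular}, \ref{conv} and~\ref{ens}, proved in Sections~\ref{mot}, \ref{fine} and~\ref{rc}. Let $\ba_n$ be the vector of Gaussian quantiles, with coordinates $a_i=\Phi^{-1}\big((i-\tfrac12)/n\big)$.

\begin{thm}[Fine quantization]\label{thm1}
{\em Let $R>R_{\rm cr}$, $R\neq C$ and $1/2<\alpha\leq\infty$. Then $L_n(\alpha)\to L$. That is, over all $\alpha$-mono-composition codebooks, the smallest error probability (for $R<C$) and the largest correct-decoding probability (for $R>C$) are equal to
\[
(1+o(1))\,\bar P_n\prod_{k\geq1,\;k\neq2}\frac{1}{(1-q^k)^{\rho/2}\sqrt{1+\rho q^k}},
\]
where
\begin{equation}\label{Pbar}
\bar P_n=(1+o(1))\,\frac{|\Gamma(-\rho)|\;e^{-nE(R)}}{\big(2\pi nq(1-q)\big)^{\rho/2}\sqrt{\pi nq(2-q+\rho q)}} .
\end{equation}
This value is attained by codebooks whose words are permutations of $\sqrt n\,\ba_n/\|\ba_n\|$.}
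\end{thm}

\begin{pf}
By Lemmas~\ref{repr} and~\ref{ens}, $\bar P_n=(1+o(1))A_n|\Gamma(-\rho)|\Lambda(\theta_2)$, which is (\ref{Pbar}). Then
\[
L\;\overset{a}{\leq}\;\liminf_{n\to\infty}L_n(\alpha)\;\leq\;\limsup_{n\to\infty}L_n(\alpha)\;\overset{b}{\leq}\;\frac1\rho\ln\frac{\prod_{k\geq1}\Lambda(\theta_k)}{\Lambda(\theta_2)}\;=\;L,
\]
where:

($a$) is Lemma~\ref{conv}.

($b$) follows from Lemma~\ref{ens} with every $\nu_k$ equal to the point mass at $0$. By Lemma~\ref{regular}, that ensemble can be taken to consist of the permutations of $\sqrt n\,\ba_n/\|\ba_n\|$. Its codebooks are $\alpha$-mono-composition for every $\alpha$, and one of them is at least as good as the average.
\end{pf}

\begin{thm}[Coarse quantization]\label{thm2}
{\em Let $R>R_{\rm cr}$, $R\neq C$ and $0<\alpha<1/2$. Then $\limsup_nL_n(\alpha)\leq0$. That is, some $\alpha$-mono-composition codebooks are at least as good as the spherical ensemble, up to a factor $1+o(1)$.}
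\end{thm}

\begin{pf}
Fix integers $d\geq2$ and $j\geq1$. In Lemma~\ref{ens}, let $\nu_k$ be the type of $\ba_j$ for $k\leq d$, $k\neq2$, and the point mass at $0$ for the other $k$. By Lemma~\ref{regular}(iii), the regular vectors of this ensemble can all be chosen with the quantized version of $\ba_n$. Its codebooks are then $\alpha$-mono-composition, so
\[
\limsup_{n\to\infty}L_n(\alpha)\;\leq\;\frac1\rho\sum_{k\leq d,\;k\neq2}\ln\E W_k^{1+\rho}+\frac1\rho\sum_{k>d}\ln\Lambda(q^k).
\]
For the indices in the first sum, Mehler's series and Lemma~\ref{regular}(i) give
\[
\E(W_k-1)^2=\frac1j\sum_{l\geq1}q^{kl}S_l(\ba_j)^2\;\longrightarrow\;0\qquad(j\to\infty).
\]
Since $0<1+\rho<2$, the first sum tends to $0$ as $j\to\infty$. The second tends to $0$ as $d\to\infty$.
\end{pf}

{\em Remark:} The lemmas use the codebook size only through $\ln M=nR+O(1)$, and $A_n$ is proportional to $M^\rho$. This justifies reading $L$ as a loss of $L$ nats in codebook size. The exponent and the order of $\bar P_n$ below capacity go back to \cite{Shannon}; we derive (\ref{Pbar}) only because we need the constant. Theorem~\ref{thm2} is an achievability statement, and we prove no matching converse. The cases $\alpha=1/2$, $R=C$ and $R\leq R_{\rm cr}$ are not treated.

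\begin{prop}[Size of the loss]\label{prop}
{\em The quantity (\ref{L}) is positive for $0<|\rho|<1$. As $R\to\infty$, uniformly in such $\rho$,
\[
L=\frac{e^{2R}}{2}\Big(\frac{\pi^2}{6}+\frac{\mathrm{Li}_2(-\rho)}{\rho}\Big)+O(R),\qquad \mathrm{Li}_2(x)=\sum_{j\geq1}\frac{x^j}{j^2}.
\]}
\end{prop}

\begin{pf}
Write $q=e^{-\delta}$. Then $2L=\sum_{k\neq2}\ell(k\delta)$, where
\[
\ell(t)=\sum_{j\geq2}\frac{1-(-\rho)^{j-1}}{j}\,e^{-jt}.
\]
This function is positive, decreasing, and at most $-\ln(1-e^{-t})$. Therefore $\delta^{-1}\int_{3\delta}^\infty\ell\leq2L\leq\delta^{-1}\int_0^\infty\ell$, and the two bounds differ by $O(\ln\frac1\delta)=O(R)$. Finally, $\int_0^\infty\ell=\pi^2/6+\mathrm{Li}_2(-\rho)/\rho$ and $1/\delta=e^{2R}+O(1)$.
\end{pf}

For fixed $\rho$, (\ref{rho}) gives $e^{2R}\sim\SNR/(1+\rho)$, so $L$ is asymptotically linear in $\SNR$. For example, at $3$ bits per channel use and $\rho=1/2$, where $\SNR\approx95$, we have $L\approx21$ nats. The limiting ratio of the error probabilities is then about $4\cdot10^4$.

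\section{Method of types}\label{mot}

\subsection*{\underline{Joint law of the score and the output type}}

For $f:\R\to\R^d$ with $\int f\,d\gamma=0$, put $T=n^{-1/2}\sum_if(Y_i)$.

\begin{lemma}[Local limit]\label{local}
{\em (i) For $n\geq4$, every $\x$ and every $\psi\geq0$, we have $M\,\E\psi(U(\x))\leq c\int\psi(t)e^{-t}dt$.

(ii) Let $\x=\x_n$ satisfy $\|\x\|^2=n+o(\sqrt n)$ and $\sum_i\E_\x\|f(Y_i)\|^4=O(n)$. Suppose that $\Cov_\x(T)\to\Sigma_1$ and $\Cov_\x(T,\iota/\sqrt n)\to\kappa$. Put $b_n=\E_\x T$ and $\Sigma=\Sigma_1-\kappa\kappa^{\!\top}/V$. If $\psi\geq0$, $\int\psi(t)e^{-t}dt<\infty$, and $\Psi$ is bounded and continuous, then
\[
M\,\E\big[\psi(U(\x))\Psi(T-b_n)\big]\;\longrightarrow\;\int\psi(t)e^{-t}dt\cdot\int\Psi\,d\N(0,\Sigma).
\]}
\end{lemma}

\begin{pf}
A change of measure gives $M\E[\,\cdot\,]=\sqrt{2\pi nV}\,\E_\x[e^{-U}\,\cdot\,]$. Under $\E_\x$,
\begin{equation}\label{eta}
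\iota=nR+\frac q2(\|\x\|^2-n)+\sum_i\eta_i,\qquad \eta_i=\frac q2(1-Z_i^2)+r\sqrt{1-q}\,x_iZ_i .
\end{equation}
A Gaussian integral shows that $|\E e^{it\eta_i}|\leq(1+q^2t^2)^{-1/4}$. By Fourier inversion, $U$ has a density bounded by $c/\sqrt n$ under $\E_\x$. This proves (i).

For (ii), note that $U/\sqrt n$ has mean $o(1)$ and variance $V+o(1)$ under $\E_\x$. The pair $(U/\sqrt n,\,T-b_n)$ is asymptotically Gaussian. Indeed, only $O(\sqrt n)$ indices have $|x_i|>n^{1/4}$. Their contribution to $T-b_n$ and to $n^{-1/2}\sum_i(1-Z_i^2)$ has vanishing variance, by Cauchy--Schwarz. Their contribution to $\langle\x,\Z\rangle$ is exactly Gaussian. The other indices satisfy Lyapunov's condition with fourth moments. Hence, for fixed $\omega\in\R^d$,
\[
\varphi_n(\tau)\triangleq\E_\x\,e^{i\tau U/\sqrt n+i\omega^{\!\top}(T-b_n)}\;\longrightarrow\;e^{-(V\tau^2+2\tau\omega^{\!\top}\kappa+\omega^{\!\top}\Sigma_1\omega)/2}.
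\]
Let $\zeta_i=n^{-1/2}\omega^{\!\top}(f(Y_i)-\E_\x f(Y_i))$. The identity $e^{a+b}=e^a+(e^a-1)(e^b-1)+(e^b-1)$ gives
\[
|\E_\x e^{it\eta_i+i\zeta_i}|\leq(1+q^2t^2)^{-1/4}+\E_\x|t\eta_i\zeta_i|+\tfrac12\E_\x\zeta_i^2 .
\]
Multiply over $i$, using $x\leq e^{x-1}$ and Cauchy--Schwarz. As long as $\tau/\sqrt n$ stays in a fixed compact set, we get $|\varphi_n(\tau)|\leq\exp(-c'\tau^2+c|\tau|+c)$.

Now let $\chi(t)=\frac1{2\pi}\int\hat\chi(\tau)e^{i\tau t}d\tau$, with $\hat\chi$ smooth and compactly supported. By dominated convergence,
\[
\sqrt{2\pi nV}\,\E_\x\big[\chi(U)e^{i\omega^{\!\top}(T-b_n)}\big]=\sqrt{\frac V{2\pi}}\int\hat\chi\Big(\frac\tau{\sqrt n}\Big)\varphi_n(\tau)d\tau\;\longrightarrow\;e^{-\omega^{\!\top}\Sigma\omega/2}\int\chi .
\]
Such $\chi$ are dense in $L^1$, and the left side is at most $c\|\chi\|_1$ in modulus. So the limit holds for $\chi(t)=\psi(t)e^{-t}$ as well, and L\'evy's continuity theorem gives (ii).
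\end{pf}

Let $X,Y$ be standard Gaussians with correlation $r$, and define
\begin{gather*}
\Sigma_0(f)=\Cov f(Y),\qquad \kappa(f)=\E\Cov\big(f(Y),\iota(X,Y)\,\big|\,X\big),\\
\Sigma(f)=\E\Cov\big(f(Y)\,\big|\,X\big)-\kappa(f)\kappa(f)^{\!\top}/V .
\end{gather*}
These depend continuously on $f\in L^2(\gamma)$, and $\Sigma(f)\preceq\Sigma_0(f)$. The covariances in Lemma~\ref{local} are averages of the same conditional covariances over the type of $\x$. Therefore $\Sigma=\Sigma(f)$ in each of two cases. The first is that $f$ is a polynomial and the moments of the types converge to those of $\gamma$. The second is that $f$ is bounded and the types converge weakly to $\gamma$; here the averaged functions are continuous and $O(1+|x|)$, and the second moments of the types are bounded.

For Hermite polynomials, $\E[h_k(Y)|X]=r^kh_k(X)$. The variable $\eta$ of (\ref{eta}), with $x=X$, is a centered quadratic form in $(X,Z)$. It is thus orthogonal to $h_k(Y)$ for $k\neq2$, and a direct computation gives $\kappa(h_2)=q(1-q)/\sqrt2$. Since $q^2+\kappa(h_2)^2/V=\theta_2$,
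\begin{equation}\label{diag}
f=(h_1,\dots,h_d):\qquad \Sigma_0(f)=I_d,\qquad\Sigma(f)=\operatorname{diag}(1-\theta_1,\dots,1-\theta_d).
\end{equation}

\subsection*{\underline{Types close to the Gaussian}}

Let $\xi=(\xi_1,\xi_2,\dots)$ have finitely many nonzero entries and $\xi_2=0$. A sequence $\x=\x_n$ is called \emph{regular with deviation $\xi$} if $\|\x\|^2=n$, $S_k(\x)\to\xi_k$ for each $k\geq1$, and for each $0<z<1$
\begin{equation}\label{reg}
\sum_{k\geq1}z^kS_k(\x)^2=O(1),\qquad\frac1n\sum_iK_z(x_i,x_i)=O(1).
\end{equation}
In particular, the moments of its types converge to those of $\gamma$.

\begin{lemma}[Regular vectors]\label{regular}
{\em (i) For $0<z<1$, we have $\sum_{k\geq1}z^kS_k(\ba_n)^2\to0$.

(ii) The sequence $\sqrt n\,\ba_n/\|\ba_n\|$ is regular with deviation $0$.

(iii) If $0<\alpha<1/2$, then for every $\xi$ there is a regular sequence with deviation $\xi$ whose coordinates, for large $n$, lie in the same quantization cells as those of $\ba_n$.}
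\end{lemma}

The proof is in Appendix~A.

\subsection*{\underline{Average over a type class}}

\begin{lemma}[Average over permutations]\label{perm}
{\em Let $\x,\x'$ be regular with deviations $\xi,\xi'$. Then, locally uniformly in $0<z<1$,
\[
F_{\x,\x'}(z)\triangleq\frac1{n!}\sum_\Pi K_z(\x,\Pi\x')\;\longrightarrow\;\prod_{k\geq1}K_{z^k}(\xi_k,\xi_k').
\]}
\end{lemma}

\begin{pf}
We expand $F_{\x,\x'}$ over integer partitions. Write a partition as $\bm=(m_1,m_2,\dots)$, where $m_k$ is the multiplicity of the part $k$. Put $|\bm|=\sum_kkm_k$ and $l=\sum_km_k$. Let $e_\bm(\x)$ be the sum of $\prod_ih_{k_i}(x_i)$ over the $(k_1,\dots,k_n)$ whose nonzero entries form $\bm$. The number of these tuples is $n_\bm=n!/\big((n-l)!\prod_km_k!\big)$. By Mehler's series,
\begin{equation}\label{series}
F_{\x,\x'}(z)=\sum_{\bm:\;l\leq n}z^{|\bm|}\,\frac{e_\bm(\x)e_\bm(\x')}{n_\bm}.
\end{equation}
The number $n^{-l/2}e_\bm(\x)$ is the coefficient of $\prod_kt_k^{m_k}$ in $\prod_i\big(1+n^{-1/2}\sum_{k\geq1}t_kh_k(x_i)\big)$. The formal logarithm of this product is
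\[
\sum_kt_kS_k(\x)-\frac12\sum_{j,k}t_jt_k\,\frac1n\sum_ih_j(x_i)h_k(x_i)+\cdots,
\]
where each omitted coefficient is $O(n^{-1/2})$. It converges coefficientwise to $\sum_k(t_k\xi_k-t_k^2/2)$. Since $e^{t\xi-t^2/2}=\sum_mh_m(\xi)t^m/\sqrt{m!}$ and $n_\bm\sim n^l/\prod_km_k!$, the term $\bm$ of (\ref{series}) tends to $\prod_kz^{km_k}h_{m_k}(\xi_k)h_{m_k}(\xi_k')$. These limits add up to the claimed product. By Cauchy--Schwarz in (\ref{series}), it only remains to show that $F_{\x,\x}(z)=O(1)$ for every $z<1$. Applied at a larger value of $z$, this makes the tails of (\ref{series}) uniformly small.

For this bound we follow \cite{HNW}. Let $B=(K_z(x_i,x_j)/n)_{i,j}$, with eigenvalues $\lambda_0\geq\lambda_1\geq\dots\geq0$. Let $\zeta$ be a circular complex Gaussian vector with covariance $nB$. By Wick's formula, the permanent of $nB$ is $\E\prod_i|\zeta_i|^2$. Also, $\frac1n\sum_i|\zeta_i|^2$ is distributed as $\sum_j\lambda_jE_j$ with independent unit exponentials $E_j$. So the inequality of arithmetic and geometric means gives
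\begin{equation}\label{amgm}
F_{\x,\x}(z)\leq\frac1{n!}\,\E\Big(\sum_j\lambda_jE_j\Big)^n=\sum_{n_0+n_1+\dots=n}\ \prod_j\lambda_j^{n_j}\leq\lambda_0^n\prod_{j\geq1}\frac1{1-\lambda_j/\lambda_0},
\end{equation}
provided that $\lambda_1<\lambda_0$.

Write $B=\be_0\be_0^{\!\top}+B'$, where $B'=\sum_{k\geq1}z^k\be_k\be_k^{\!\top}$ and $\be_k=n^{-1/2}(h_k(x_i))_i$. By (\ref{reg}), $\operatorname{tr}B'=O(1)$ and $\be_0^{\!\top}B'\be_0=O(1/n)$. Any fixed number of the vectors $\be_k$ are asymptotically orthonormal. By (\ref{reg}) at some $z'\in(z,1)$, the part $k>d$ of $B'$ has trace at most $c(z/z')^d$. Hence $\|B'\|\leq z+o(1)$. By interlacing, $\lambda_1\leq\|B'\|$, while $\lambda_0\geq1$. So the product in (\ref{amgm}) is bounded. Finally, $\lambda_0$ solves $1=\be_0^{\!\top}(\lambda_0-B')^{-1}\be_0$, and therefore
\[
\lambda_0=1+\be_0^{\!\top}B'(\lambda_0-B')^{-1}\be_0\leq1+\frac{\be_0^{\!\top}B'\be_0}{1-\|B'\|}=1+O(1/n).
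\]
\end{pf}

\section{Converse lemma}\label{convlem}

By Lemma~\ref{repr}, a converse amounts to a lower bound on $\Pr\{N_u=0\}$. We use the following fact, proved in Appendix~B.

\begin{lemma}[Half-spaces]\label{half}
{\em For every $\delta>0$ there is $c_\delta$ such that, in any dimension, finitely many open half-spaces $H_m$ with $p_m=\Pr\{\Z\in H_m\}$ satisfy
\[
\Pr\Big\{\Z\notin\bigcup_mH_m\Big\}\geq\exp\Big(-(1+\delta)\sum_mp_m\Big)-c_\delta\sum_mp_m^2 .
\]}
\end{lemma}

\begin{lemma}[Probability that no score exceeds a level]\label{void}
{\em Let $\x=\x_n$ have $\|\x\|^2=n$, and let the codebooks $\cC_n$ satisfy $\max_m\min_\Pi\|\x(m)-\Pi\x\|\to0$. Let $f$ be bounded and Lipschitz, with $\int f\,d\gamma=0$. Suppose that the covariances in Lemma~\ref{local}(ii) converge for $\x$, and define $b_n,\Sigma$ as there. Then $\E N_u\to e^{-u}$ for every $u$. Moreover:

(i) If $\|b_n\|\to\infty$, then $\Pr\{N_u=0\}\to1$.

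(ii) If $b_n\to b$, and $\Sigma$ and $\Sigma_0=\Sigma_0(f)$ are nonsingular, then
\[
\liminf_{n\to\infty}\Pr\{N_u=0\}\geq\E\exp(-We^{-u}).
\]
Here $W=W(T_\infty)$, $T_\infty\sim\N(0,\Sigma_0)$, and $W(\cdot)$ is the density of $\N(b,\Sigma)$ with respect to $\N(0,\Sigma_0)$.}
\end{lemma}

\begin{pf}
The statistic $T$ is a symmetric function of $\Y$, with a Lipschitz constant independent of $n$. By (\ref{eta}), moving $\x$ by $o(1)$ in norm changes $(\iota-\E_\x\iota)/\sqrt n$ by $o(1)$ in $L^2$. So every sequence of codewords $\x(m_n)$ satisfies the hypotheses of Lemma~\ref{local}(ii), with the same $\Sigma$ and with mean $b_n+o(1)$. The limit in that lemma is therefore uniform in $m$, and
\begin{equation}\label{sum}
\sum_m\E\big[\psi(U_m)\Psi(T-b_n)\big]\to\int\psi(t)e^{-t}dt\cdot\int\Psi\,d\N(0,\Sigma).
\end{equation}
In particular, $\E N_u\to e^{-u}$. Also, $T$ converges in law to $\N(0,\Sigma_0(f))$, by the central limit theorem.

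For (i), write
\[
\Pr\{N_u\geq1\}\leq\Pr\{\|T\|>l\}+\sum_m\Pr\{U_m>u,\ \|T-b_n\|\geq\|b_n\|-l\}.
\]
The sum tends to $0$ by (\ref{sum}), and the first term is small for large $l$.

For (ii), fix $\delta,\tau>0$, and let $\Y'=\Y+\epsilon\Z$ with $\epsilon^2=(1-q)\tau/(qn)$. The divergence between the laws of $\Y'$ and $\Y$ is $O(n\epsilon^4)=o(1)$. So, up to $o(1)$, we may compute $\Pr\{N_u=0\}$ from the scores $U_m'$ of $\Y'$. By (\ref{iota}),
\[
U_m'=U_m+D_m-\frac{\tau\|\Z\|^2}{2n},\qquad D_m=\frac{r\epsilon}{1-q}\langle\x(m)-r\Y,\Z\rangle .
\]
Given $\Y$, the variable $D_m$ is a centered Gaussian. By (\ref{iota}) again, its variance is $\tau_m=\tau(1-2U_m/n+o(1))$, where $o(1)$ is deterministic and uniform in $m$.

Put $t_0=u-\delta+\tau/2$. Given $\Y$, the event $H_m=\{U_m+D_m>t_0\}$ is a half-space in $\Z$, with probability $p_m=\Phi\big((U_m-t_0)/\sqrt{\tau_m}\big)$. If no $H_m$ occurs and $\tau\|\Z\|^2/(2n)\geq\tau/2-\delta$, then all $U_m'\leq u$. The condition on $\|\Z\|$ has probability $1-o(1)$. By Lemma~\ref{half},
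\begin{equation}\label{step}
\Pr\{N_u=0\}\geq\E e^{-\mu}-c_\delta\sum_m\E p_m^2-o(1),\qquad\mu\triangleq(1+\delta)\sum_mp_m .
\end{equation}

As a function of $t=U_m$, the probability $p_m$ converges pointwise, uniformly in $m$, to $p(t)=\Phi((t-t_0)/\sqrt\tau)$. For large $n$, the Chernoff bound $p_m\leq e^{2(t-t_0)+2\tau_m}$ shows that $p_m\leq c\min\{1,e^{3t/2}\}$. Lemma~\ref{local}(i) and dominated convergence then give $\sum_m\E|p_m-p(U_m)|\to0$. We have
\[
\int p(t)e^{-t}dt=e^{\delta-u},\qquad\int p(t)^2e^{-t}dt\leq e^{\delta-u-\tau/2}\big(1+\sqrt{\pi\tau}\,e^{\tau/4}\big)\triangleq\varepsilon(\tau),
\]
where the inequality uses $\Phi(-x)\leq e^{-x^2/2}$ for $x\geq0$. By (\ref{sum}), $\limsup_n\sum_m\E p_m^2\leq\varepsilon(\tau)$.

Let $\bar\mu=(1+\delta)e^{\delta-u}W(T)$. By convexity, $e^{-\mu}\geq e^{-\bar\mu}(1+\bar\mu-\mu)$. Both $e^{-\bar\mu}$ and $\bar\mu e^{-\bar\mu}$ are bounded continuous functions of $T$. By (\ref{sum}) and the definition of $W$, the expectations $\E[\mu e^{-\bar\mu}]$ and $\E[\bar\mu e^{-\bar\mu}]$ have the same limit. Hence (\ref{step}) gives
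\[
\liminf_{n\to\infty}\Pr\{N_u=0\}\geq\E\exp\big(-(1+\delta)e^{\delta-u}W\big)-c_\delta\,\varepsilon(\tau).
\]
Let $\tau\to\infty$, and then $\delta\to0$.
\end{pf}

\section{Converse for fine quantization}\label{fine}

\begin{lemma}[Mono-composition codebooks]\label{conv}
{\em If $\alpha>1/2$, then every sequence of $\alpha$-mono-composition codebooks satisfies
\[
\liminf_{n\to\infty}\frac1\rho\ln\frac{P(\cC_n)}{A_n|\Gamma(-\rho)|}\;\geq\;\frac1\rho\sum_{k\geq1}\ln\Lambda(\theta_k).
\]}
\end{lemma}

\begin{pf}
After sorting, any two codewords differ by at most $n^{-\alpha}/s$ in each coordinate. Add the same multiple of $(1,\dots,1)$ to all the codewords, so that the largest norm becomes $\sqrt n$. This changes neither $P(\cC_n)$ nor the differences between sorted codewords. Let $\x$ be a codeword of the largest norm. Then
\[
\max_m\min_\Pi\|\x(m)-\Pi\x\|\leq n^{1/2-\alpha}/s\to0 ,
\]
so Lemma~\ref{void} applies. By Lemma~\ref{repr}, it suffices to bound the lower limit $\ell$ of $\frac1\rho\ln\big(G(\cC_n)/|\Gamma(-\rho)|\big)$.

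We insert Lemma~\ref{void} into the definition of $G$. For $\rho>0$ we use Fatou's lemma. For $\rho<0$ we use its reverse form, which is allowed since $g_u\leq\min\{1,ce^{-u}\}$ by Lemma~\ref{local}(i). In case (i) of Lemma~\ref{void}, we get $G\to\infty$ for $\rho>0$ and $G\to0$ for $\rho<0$, so $\ell=\infty$. In case (ii), from $\E W=1$ and (\ref{poisson}) we get
\begin{align}
\ell&\geq\frac1\rho\ln\E W^{1+\rho}
\overset{a}{=}\frac1{2\rho}\ln\frac{(\det\Sigma_0)^{1+\rho}}{(\det\Sigma)^{\rho}\det\Sigma_\rho}+\frac{1+\rho}2\,b^{\!\top}\Sigma_\rho^{-1}b\nonumber\\
&\geq\frac1{2\rho}\ln\frac{(\det\Sigma_0)^{1+\rho}}{(\det\Sigma)^{\rho}\det\Sigma_\rho},\label{renyi}
\end{align}
where ($a$) is a Gaussian integral, valid when $\Sigma_\rho\triangleq(1+\rho)\Sigma_0-\rho\Sigma$ is positive definite.

It remains to choose $f$. Pass to a subsequence along which $\ell$ is a limit and the types of $\x$ converge weakly to some law $P_X$. This is possible because their second moments equal $1$. For bounded $f$ the covariances then converge too.

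Suppose that $P_X\neq\gamma$. Comparing characteristic functions shows that the output of the test channel with input $P_X$ is not $\gamma$. Some bounded Lipschitz $f$ with $\int f\,d\gamma=0$ has a nonzero mean under this output law. Then $|b_n|\to\infty$, and $\ell=\infty$.

Suppose that $P_X=\gamma$. Fix $d$, and take a bounded Lipschitz $f$ with zero mean that is close to $(h_1,\dots,h_d)$ in $L^2(\gamma)$. By (\ref{diag}) and continuity, $0\prec\Sigma(f)\preceq\Sigma_0(f)$, so $\Sigma_\rho$ is positive definite. Along a further subsequence, $b_n$ either converges or tends to infinity in norm. In both cases (\ref{renyi}) holds with $\Sigma=\Sigma(f)$. As $f\to(h_1,\dots,h_d)$, the right side of (\ref{renyi}) tends to $\frac1\rho\sum_{k\leq d}\ln\Lambda(\theta_k)$, by (\ref{diag}). Finally, let $d\to\infty$.
\end{pf}

\section{Random coding}\label{rc}

Let the codewords be independent copies of a random vector $\X$ with $\|\X\|^2=n$, independent of $\Y$. Let $\X'$ be another copy, and put
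\[
\mu_u=M\Pr\{U(\X)>u\,|\,\Y\},\qquad F_n(z)=\E K_z(\X,\X').
\]
On the sphere, $K_z(\x,\x')$ depends only on $t=\langle\x,\x'\rangle/n$:
\begin{equation}\label{kz}
\frac1n\ln K_z=\frac{zt-z^2}{1-z^2}-\frac12\ln(1-z^2),\qquad\frac{\partial}{\partial z}\ln K_z=nJ(z)(t-z),\qquad J(z)\triangleq\frac{1+z^2}{(1-z^2)^2}.
\end{equation}

\begin{lemma}[Second moment]\label{second}
{\em Suppose that $F_n\to F>0$ locally uniformly on $(0,1)$. Then $\E\mu_u^2\leq ce^{-2u}$ for all $u$ and all large $n$, and for each $u$
\[
e^{2u}\,\E\mu_u^2\;\longrightarrow\;F(q)\sqrt{\frac{1-q^4}{1-\theta_2^2}} .
\]}
\end{lemma}

\begin{pf}
For $\x,\x'$ on the sphere, write $U=U(\x)$ and $U'=U(\x')$. We have $\E[K_r(\x,\Y)K_r(\x',\Y)]=K_q(\x,\x')$. Tilting the law of $\Y$ by this product gives a Gaussian law $\E_*$, under which $\Y=\frac r{1+q}(\x+\x')+\beta\Z$ with $\beta^2=\frac{1-q}{1+q}$. Thus
\[
\E\mu_u^2=\E\big[K_q(\X,\X')\,\Theta_n\big],\qquad\Theta_n=2\pi nV\,\E_*\big[e^{-U-U'}1\{U>u,\,U'>u\}\big].
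\]
By (\ref{iota}), under $\E_*$,
\begin{align*}
U-U'&=\frac{r\beta}{1-q}\langle\x-\x',\Z\rangle,\\
\frac{U+U'}2&=\frac{nq(t-q)}{(1-q)(1+q)^2}+\frac{r\beta\,\langle\x+\x',\Z\rangle+q(n-\|\Z\|^2)}{2(1+q)}+O(\ln n),
\end{align*}
where the last term is a constant. The first variable is Gaussian with variance $2nq(1-t)/(1-q^2)$. Condition on it, that is, on the coordinate of $\Z$ along $\x-\x'$. The second variable is then a sum of $n-1$ independent terms, and its characteristic function at $\omega$ is at most $\big(1+q^2\omega^2/(1+q)^2\big)^{-(n-1)/4}$ in modulus. By Fourier inversion, its density is at most $c/\sqrt n$ and obeys the local central limit theorem.

It follows that $\Theta_n\leq ce^{-2u}$ for $t\leq(1+q)/2$. It also follows, by dominated convergence, that if $\sqrt n(t-q)\to\zeta$, then
\begin{equation}\label{Theta}
\Theta_n\to2\pi Ve^{-2u}\;p\Big(0,\frac{2q}{1+q}\Big)\;p\Big(\frac{q\zeta}{(1-q)(1+q)^2},\,\frac q{2(1+q)^2}\Big),
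\end{equation}
where $p(a,v)$ is the density of $\N(a,v)$ at zero. For $t>(1+q)/2$ we use the trivial bound $\Theta_n\leq cne^{-2u}$. In this range (\ref{kz}) gives $K_q\leq e^{-c'n}K_{q'}$ with $q'=(1+3q)/4$, and $F_n(q')$ is bounded. So the range contributes $o(1)e^{-2u}$, and the first claim is proved.

Let $\tilde\E$ refer to the law of $(\X,\X')$ tilted by $K_q/F_n(q)$, and let $\zeta=\sqrt n(t-q)$. Fix $y\in\R$, and define $z_n\to q$ by $\sqrt n\int_q^{z_n}J=y$. Integrating (\ref{kz}) from $q$ to $z_n$ gives
\[
\frac{F_n(z_n)}{F_n(q)}=e^{-y^2/(2J(q))+o(1)}\;\tilde\E e^{y\zeta}.
\]
The left side tends to $1$. Hence $\zeta$ converges in law to $\N(0,1/J(q))$ under $\tilde\E$. Averaging the last factor of (\ref{Theta}) over this law gives $p\big(0,\frac q{2(1+q^2)}\big)$, because
\[
\frac q{2(1+q)^2}+\frac{q^2}{(1+q)^2(1+q^2)}=\frac q{2(1+q^2)} .
\]
So $e^{2u}\E\mu_u^2\to F(q)(1-q/2)\sqrt{(1+q)(1+q^2)}$. This is the claimed limit, since $1-\theta_2^2=(1-q)/(1-q/2)^2$.
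\end{pf}

\begin{lemma}[Ensemble average]\label{ens}
{\em (i) Let $\nu_1,\nu_2,\dots$ be finitely supported laws on $\R$, where $\nu_2$ and all but finitely many of the others are the point mass at $0$. For each $\xi$ in the support of $\prod_k\nu_k$, fix a regular sequence with deviation $\xi$. Draw $\xi$ from $\prod_k\nu_k$, and let $\X$ be a uniformly random permutation of the corresponding vector. Then
\[
\E\,G(\cC)\to|\Gamma(-\rho)|\prod_{k\geq1}\E W_k^{1+\rho},\qquad W_k\triangleq\int K_{\sqrt{\theta_k}}(\xi_k,S_k)\,d\nu_k(\xi_k),
\]
where the $S_k$ are independent standard Gaussians. If $\nu_k$ is the point mass at $0$, the $k$-th factor is $\Lambda(\theta_k)$.

(ii) If $\X$ is uniform on the sphere, then $\E\,G(\cC)\to|\Gamma(-\rho)|\,\Lambda(\theta_2)$.}
\end{lemma}

\begin{pf}
(i) We have $\E W_k=1$ and $\E W_k^2=\iint K_{\theta_k}d\nu_kd\nu_k$, and $\prod_k\E W_k^2<\infty$. So the martingale $W^{(d)}=\prod_{k\leq d}W_k$ converges in $L^2$ to some $W$, and $\E W^{1+\rho}=\prod_k\E W_k^{1+\rho}$. Each $W^{(d)}$ is a bounded continuous function of $(S_1,\dots,S_d)$. Let $W_n^{(d)}$ be the same function of $(S_1(\Y),\dots,S_d(\Y))$, which converges in law to $W^{(d)}$.

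By Lemma~\ref{perm}, $F_n(z)\to F(z)=\prod_k\iint K_{z^k}d\nu_kd\nu_k$. At $z=q$ the factor $k=2$ is $(1-q^4)^{-1/2}$, and the other factors are $\E W_k^2$. So Lemma~\ref{second} gives $\E(e^u\mu_u)^2\to\E W^2$.

Next apply Lemma~\ref{local}(ii) with $f=(h_1,\dots,h_d)$ to each regular vector. The $k$-th entry of $b_n$ is $r^kS_k(\x)\to\sqrt{\theta_k}\,\xi_k$, and $\Sigma$ is given by (\ref{diag}). The mixture over $\xi$ of the limiting Gaussian laws has density $W^{(d)}$ with respect to $\N(0,I_d)$. Hence $\E\mu_u\to e^{-u}$ and $\E[e^u\mu_uW_n^{(d)}]\to\E(W^{(d)})^2$. Together, these limits give
\[
\lim_{n\to\infty}\E\big(e^u\mu_u-W_n^{(d)}\big)^2=\E W^2-\E(W^{(d)})^2,
\]
which tends to $0$ as $d\to\infty$. Therefore $e^u\mu_u$ converges in law to $W$.

Given $\Y$, the count $N_u$ is binomial with parameters $M$ and $\mu_u/M$. So the ensemble average of $g_u$ tends to $\E g(We^{-u})$. For $\rho<0$ it is at most $\min\{1,ce^{-u}\}$. For $0<\rho<1$ it is at most $c\min\{e^{-u},e^{-2u}\}$, by Lemmas~\ref{local}(i) and~\ref{second}, since $(N-1)^+\leq\min\{N,N(N-1)\}$. Dominated convergence and (\ref{poisson}) complete the proof of (i).

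(ii) Here $t$ has density $(1+o(1))\sqrt{n/(2\pi)}\,(1-t^2)^{(n-3)/2}$. By (\ref{kz}), the function $\frac1n\ln K_z+\frac12\ln(1-t^2)$ is strictly concave in $t$. Its maximum is $0$, attained at $t=z$ with second derivative $-J(z)$. Laplace's method gives, locally uniformly,
\[
F_n(z)\to(1-z^2)^{-3/2}J(z)^{-1/2}=(1-z^4)^{-1/2}.
\]
By Lemma~\ref{second}, $\E(e^u\mu_u)^2\to\E W_2^2$, where $W_2=K_{\sqrt{\theta_2}}(0,S_2)$. The law of $(U(\x),S_2(\Y))$ is the same for all $\x$ on the sphere. So we may apply Lemma~\ref{local}(ii) with $f=h_2$ to a regular vector. The rest of the argument in (i) goes through with $W=W^{(d)}=W_2$.
\end{pf}

\section*{Appendix A}

\subsection*{Proof of Lemma~\ref{regular}:}

Fix $0<z<z'<1$, and consider the $\ell^2$-valued function $H(x)=(z^{k/2}h_k(x))_{k\geq1}$. It satisfies $\int H\,d\gamma=0$ and $\sum_{k\geq1}z^kS_k(\x)^2=\|n^{-1/2}\sum_iH(x_i)\|^2$. From $h_k'=\sqrt k\,h_{k-1}$ and Mehler's formula,
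\begin{equation}\label{Hbound}
K_z(x,x)+\|H'(x)\|^2\leq cK_{z'}(x,x)\leq c'e^{\beta x^2},\qquad\beta=\frac{z'}{1+z'}<\frac12 .
\end{equation}
The distribution function of the type of $\ba_n$ is $\Phi_n=\lfloor n\Phi+1/2\rfloor/n$. Hence, for $0\leq\vartheta\leq1$,
\[
|\Phi_n(x)-\Phi(x)|\leq\min\{1/n,\ \Phi(-|x|)\}\leq n^{-\vartheta}e^{-(1-\vartheta)x^2/2}.
\]
Choose $1/2<\vartheta<1-\beta$. Integration by parts gives
\[
\Big\|\frac1n\sum_iH(a_i)\Big\|\leq\int\|H'\|\,|\Phi_n-\Phi|\,dx=O(n^{-\vartheta}),
\]
which proves (i). The tails of $\Phi_n$ are at most twice those of $\Phi$, so
\begin{equation}\label{tails}
\frac1n\sum_ie^{\beta'a_i^2}=O(1)\quad\text{for every }\beta'<\tfrac12 .
\end{equation}
Also, $\max_i|a_i|\leq\sqrt{2\ln n}$.

We prove (ii) and (iii) together. For (ii), let $\xi=0$ and $\mathcal B=\varnothing$. For (iii), let $\mathcal B$ be the set of indices $i$ for which $a_i$ is within $\epsilon_n=n^{-1/4-\alpha/2}$ of a cell boundary. There are $O(n^\alpha\sqrt{\ln n})$ boundaries in the range of $\ba_n$, and each accounts for $O(n\epsilon_n+1)$ indices. Since $\alpha<1/2$, we get $|\mathcal B|=o(n)$. For $|\tau|\leq1$ define
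\[
D(x)=\tau x+\sum_k\frac{\xi_k}{\sqrt k}\,h_{k-1}(x),\qquad x_i=a_i+n^{-1/2}D(a_i)\,1\{i\notin\mathcal B\}.
\]
The displacements are at most $n^{-1/2}(\ln n)^c$. In case (iii) this is $o(\epsilon_n)$, so no coordinate leaves its cell.

Expand $h_k$ around $a_i$ and use (i). The indices in $\mathcal B$ may be restored to the sum at a cost $o(1)$, by Cauchy--Schwarz and (\ref{tails}). We obtain, uniformly in $\tau$,
\[
S_k(\x)=\frac1n\sum_ih_k'(a_i)D(a_i)+o(1)\;\longrightarrow\;\int h_k'D\,d\gamma=\xi_k+\sqrt2\,\tau\,1\{k=2\}.
\]
Now $S_2(\x)=(\|\x\|^2-n)/\sqrt{2n}$ is continuous in $\tau$, and $\xi_2=0$. So for large $n$ there is $\tau=\tau_n\to0$ with $\|\x\|^2=n$. With this choice, $S_k(\x)\to\xi_k$ for all $k$. In case (ii), $\x=\sqrt n\,\ba_n/\|\ba_n\|$.

Finally, $|x_i-a_i|\leq1$ for large $n$. So (\ref{Hbound}) and (\ref{tails}) give the second condition in (\ref{reg}), and also
\[
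\Big\|\frac1{\sqrt n}\sum_i\big(H(x_i)-H(a_i)\big)\Big\|\leq\frac cn\sum_i|D(a_i)|\,e^{\beta(|a_i|+1)^2/2}=O(1).
\]
Together with (i), this gives the first condition. $\Box$

\section*{Appendix B}

\subsection*{Proof of Lemma~\ref{half}:}

For a convex set $\mathcal K$ with the origin in its interior, define
\[
\Omega(\mathcal K)=\min_{\mathbf b}\E\big[e^{\langle\mathbf b,\Z\rangle}1\{\Z\in\mathcal K\}\big]\leq\Pr\{\Z\in\mathcal K\}.
\]
The minimum exists because the expectation is smooth in $\mathbf b$ and tends to infinity with $\|\mathbf b\|$. For the whole space, $\Omega=1$. We show that for a unit vector $\be$ and all $a$ larger than an absolute constant,
\begin{equation}\label{induct}
\Omega\big(\mathcal K\cap\{\mathbf z:\langle\be,\mathbf z\rangle\leq a\}\big)\geq\Phi(a-a^{-2})\,\Omega(\mathcal K).
\end{equation}

Let $\mathbf b$ attain the minimum on the left. Under the measure $e^{\langle\mathbf b,\Z\rangle}1\{\Z\in\mathcal K\}\,d\!\Pr$, the variable $\langle\be,\Z\rangle$ has a density $f\phi$. The function $f$ is log-concave, because marginals of log-concave functions are log-concave \cite{Prekopa}. The left side of (\ref{induct}) equals $\int_{-\infty}^af\phi$, while $\int_\R f\phi\geq\Omega(\mathcal K)$. Differentiating at the minimizer gives $\int_{-\infty}^axf\phi\,dx=0$.

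The expression $\int_{-\infty}^axe^{\beta x}\phi\,dx=e^{\beta^2/2}\big(\beta\Phi(a-\beta)-\phi(a-\beta)\big)$ is negative at $\beta=0$ and, for large $a$, positive at $\beta=a^{-2}$. Let $\beta\in(0,a^{-2})$ be a zero. Let $f_0$ be the multiple of $e^{\beta x}$ for which
\begin{equation}\label{two}
\int_{-\infty}^a(f-f_0)\phi\,dx=0,\qquad\int_{-\infty}^ax(f-f_0)\phi\,dx=0 .
\end{equation}

We claim that $f\leq f_0$ on $(a,\infty)$. The set $I=\{f>f_0\}$ is an interval, since $\ln(f/f_0)$ is concave. Suppose that it contains a point $x_1>a$. If $I$ misses $(-\infty,a)$, then (\ref{two}) forces $f=f_0$ almost everywhere there. Concavity then gives $f(x_1)\leq f_0(x_1)$, a contradiction. Otherwise $I$ has a left endpoint $x_0<a$, which is finite by (\ref{two}). Then $(x-x_0)(f-f_0)$ is nonnegative on $(-\infty,a]$ and positive on $(x_0,a)$, which contradicts (\ref{two}). The claim follows, and so
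\[
\frac{\int_{-\infty}^af\phi}{\int_\R f\phi}\geq\frac{\int_{-\infty}^af_0\phi}{\int_\R f_0\phi}=\Phi(a-\beta)\geq\Phi(a-a^{-2}).
\]
This proves (\ref{induct}).

Write $H_m=\{\mathbf z:\langle\be_m,\mathbf z\rangle>a_m\}$, so that $p_m=\Phi(-a_m)$. As $a\to\infty$, we have $-\ln\Phi(a-a^{-2})\sim\Phi(-a)$. Hence there is $\eta=\eta(\delta)>0$ such that, whenever $p_m\leq\eta$, (\ref{induct}) applies and $\Phi(a_m-a_m^{-2})\geq e^{-(1+\delta)p_m}$. Apply (\ref{induct}) to these half-spaces one after another. The union of the remaining half-spaces has probability at most $\sum_mp_m1\{p_m>\eta\}\leq\eta^{-1}\sum_mp_m^2$. The lemma follows with $c_\delta=1/\eta$. $\Box$

\begin{thebibliography}{99}

\bibitem{TS} S.~Tridenski and A.~Somekh-Baruch, ``The method of types for the AWGN channel,'' arXiv:2307.13322, 2023.

\bibitem{Shannon} C.~E.~Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

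\bibitem{Moulin} P.~Moulin, ``The log-volume of optimal constant-composition codes for memoryless channels, within $O(1)$ bits,'' in \emph{Proc. IEEE ISIT}, 2012; see also arXiv:1311.0181.

\bibitem{Scarlett} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Refinements of the third-order term in the fixed error asymptotics of constant-composition codes,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Font} J.~Font-Segura, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Asymptotics of the random coding error probability for constant-composition codes,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{CN} H.-C.~Cheng and B.~Nakibo\u{g}lu, ``Refined strong converse for the constant composition codes,'' arXiv:2002.11414, 2020.

\bibitem{Taricco} G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.

\bibitem{Slepian} D.~Slepian, ``Permutation modulation,'' \emph{Proc. IEEE}, vol.~53, pp.~228--236, 1965.

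\bibitem{McCullagh} P.~McCullagh, ``An asymptotic approximation for the permanent of a doubly stochastic matrix,'' arXiv:1205.5723, 2012.

\bibitem{HLP} Z.~Harchaoui, L.~Liu, and S.~Pal, ``Asymptotics of discrete Schr\"odinger bridges via chaos decomposition,'' \emph{Bernoulli}, vol.~30, 2024.

\bibitem{LiangHan} Y.~Liang and Y.~Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584, 2025.

\bibitem{HNW} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.

\bibitem{DM} E.~B.~Dynkin and A.~Mandelbaum, ``Symmetric statistics, Poisson point processes, and multiple Wiener integrals,'' \emph{Ann. Statist.}, vol.~11, pp.~739--745, 1983.

\bibitem{Janson} S.~Janson, ``Random regular graphs: asymptotic distributions and contiguity,'' \emph{Combin. Probab. Comput.}, vol.~4, pp.~369--405, 1995.

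\bibitem{RA} A.~Ruzmaikina and M.~Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol.~33, pp.~82--113, 2005.

\bibitem{Mulgund} A.~Mulgund, ``Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.

\bibitem{NT} S.~Nakamura and H.~Tsuji, ``The Gaussian correlation inequality for centered convex sets,'' arXiv:2504.04337, 2025.

\bibitem{SW} S.~J.~Szarek and E.~Werner, ``A nonsymmetric correlation inequality for Gaussian measure,'' \emph{J. Multivariate Anal.}, vol.~68, pp.~193--211, 1999.

\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp.~335--343, 1973.

\end{thebibliography}

\end{document}
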